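# How Much Do Learned State Representations Break Sensitivity Analysis?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity bounds for off-policy evaluation are often computed on a learned representation of the state. Wang et al. [2026] showed by example that this can raise the confounding level and invalidate the bounds. We determine the worst case exactly, for every measurable encoder and every logged state–action law with overlap. If the raw pairwise level is $\Gamma$, the worst latent level in a merged cell is $\Gamma^2$ times the cell's range of propensity odds, as soon as the confounder can take three values. For a binary confounder it is an explicit one-dimensional maximum. We also compute the largest distance by which a deterministic policy's value can fall outside the sharp latent interval, for both the pairwise and the marginal model. This gives necessary and sufficient conditions for coverage. Retaining the propensity score exactly protects marginal intervals, but pairwise intervals can still miss by $\frac18(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$ times the probability that the logged and target actions differ. Finally, we obtain the optimal continuity bound under approximate conditional independence, and show that over $H$ steps compression can turn the action-likelihood factor $\Gamma^H$ into $\Gamma^{H^2}$.

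## 1 Introduction

When a hidden variable affects both logged actions and rewards, off-policy evaluation can only bound the value of a policy. Sensitivity analysis supplies such bounds by limiting the effect of the hidden variable on the action odds [Rosenbaum, 2002, Tan, 2006, Kallus and Zhou, 2020]. The limit $\Gamma$ is usually justified for the raw state, while the bounds may be computed on a compressed one. The main theorem of Wang et al. [2026] exhibits a decision problem and a compression whose latent level exceeds $\Gamma$. An analyst with a particular encoder and particular logs needs to know more: how large can the latent level be, how far can the interval miss, and which input restores coverage?

We answer these questions with exact formulas that depend on the logs only through the within-cell distribution of the propensity score. Our contributions are:

- We compute the worst latent level for every encoder, logged law and confounder cardinality (Theorem 1). For $\Gamma>1$, every encoder that merges states can amplify.
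- We compute the worst coverage gap of sharp latent intervals at every input $g\ge\Gamma$ (Theorem 2). This characterizes the safe encoders (Corollary 3) and gives a closed form under propensity homogeneity (Proposition 4).
- We replace the local continuity bound of Wang et al. by the optimal bound, valid for violations of any size (Theorem 5), and find the exact growth of amplification with the horizon (Theorem 6).
- We show that average propensity heterogeneity yields an observable widening that guarantees coverage (Corollary 7).

## 2 Preliminaries

**Confounded decision problem.** We use the model of Wang et al. [2026]. A data-generating process (DGP) has a state $S$, a finite-valued hidden confounder $U$, an action $A\in\{0,1\}$ drawn from $\pi_b(a\mid s,u)\in(0,1)$, and a reward $R\in[0,1]$ with conditional mean $r(s,a,u)$. The code is $Z=\phi(S)$ for a measurable map $\phi$ between standard Borel spaces. Conditional statements hold almost everywhere and concern supported values only.

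Let $\mathrm{odds}(p)=p/(1-p)$. The raw level $\Gamma_{\mathcal S}$ is the essential supremum over $s$ of $\max_{u,u'}\mathrm{odds}(\pi_b(1\mid s,u))/\mathrm{odds}(\pi_b(1\mid s,u'))$. The latent levels are
$$\Gamma_{\mathcal Z}(z)=\max_{u,u'}\frac{\mathrm{odds}(P(A=1\mid z,u))}{\mathrm{odds}(P(A=1\mid z,u'))},\qquad \Gamma_{\mathcal Z}=\operatorname*{ess\,sup}_z\Gamma_{\mathcal Z}(z).$$

The target policy is a deterministic function of $Z$. Exchanging action labels within a cell changes no sensitivity level, so we call the target action $1$ in every cell. The value is then $V=\mathbb E[r(S,1,U)]$. A DGP is *outcome sufficient* if $r(s,a,u)$ depends on $s$ only through $\phi(s)$.

**Observable quantities.** Fix the law of $(S,A)$, with $e(s)=P(A=1\mid s)$ bounded away from $0$ and $1$. Write $P_z,\mathbb E_z$ for conditioning on $Z=z$, and put
$$\bar e(z)=\mathbb E_z[e(S)],\qquad \alpha(s)=\frac{e(s)}{\bar e(z)},\qquad \beta(s)=\frac{1-e(s)}{1-\bar e(z)},\qquad \lambda=\frac\beta\alpha .$$
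Thus $\alpha$ and $\beta$ are the $P_z$-densities of $S$ given $A=1$ and $A=0$. Let $\lambda_-\le1\le\lambda_+$ be the essential extremes of $\lambda$ in the cell, and define
$$\Gamma_e(z)=\lambda_+/\lambda_-,\qquad \Lambda_e(z)=\max\{\lambda_+,1/\lambda_-\}.$$
A cell is *merged* if $S$ is not almost surely constant under $P_z$. It is *homogeneous* if $\Gamma_e(z)=1$, that is, if $e$ is constant on it.

**Causal sensitivity analysis.** For $\Gamma\ge1$ and $k\ge2$, let $\mathcal P_k$ contain the DGPs with the given law of $(S,A)$, at most $k$ confounder values, and $\Gamma_{\mathcal S}\le\Gamma$. Let $\mathcal P_k^{\rm os}$ be its outcome-sufficient part.

The analyst considers all problems with state $Z$ and an arbitrary hidden variable $W$ that reproduce the law of $(Z,A,R)$. Set
$$v(z,W)=\frac{\mathrm{odds}(\bar e(z))}{\mathrm{odds}(P(A=1\mid z,W))}.\tag{1}$$
At input $g$, the *pairwise* model requires $v(z,\cdot)\in[c,gc]$ for some $c=c(z)>0$. The *marginal* model requires $v\in[1/g,g]$. The sharp interval $[V^-,V^+]$ runs from the infimum to the supremum of the value over the model. The *coverage gap* of a class $\mathcal P$ is
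$$\mathrm{Gap}_g(\mathcal P)=\sup_{P\in\mathcal P}\operatorname{dist}\big(V,[V^-,V^+]\big),$$
where both the value and the interval are computed under $P$.

## 3 The Logs Determine the Worst Case Exactly

**The one-state problem.** The concave map $h_\Gamma(p)=\Gamma p/(1+(\Gamma-1)p)$ multiplies odds by $\Gamma$. Within one state, a hidden event with probability $p$ under one action has probability at most $h_\Gamma(p)$ under the other. For $x,y>0$, define
$$\psi_\Gamma(x,y)=\max_{0\le p\le1}\{x\,h_\Gamma(p)-yp\}=\begin{cases}x-y,&y\le x/\Gamma,\\[2pt] \dfrac{(\sqrt{\Gamma x}-\sqrt y)^2}{\Gamma-1},&x/\Gamma<y<\Gamma x,\\[6pt] 0,&y\ge\Gamma x.\end{cases}\tag{2}$$
Averaging over a cell gives the observable profile
$$D_z(t)=\mathbb E_z[\psi_\Gamma(\beta,t\alpha)],\qquad t>0.$$

**Theorem 1** (Exact amplification). *For every encoder, logged law, $\Gamma\ge1$ and $k\ge2$,*
$$\sup_{P\in\mathcal P_k}\Gamma_{\mathcal Z}=\operatorname*{ess\,sup}_z G_k(z).$$
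*For $k\ge3$, $G_k(z)=\Gamma^2\,\Gamma_e(z)$ on merged cells and $G_k(z)=\Gamma$ on the others. For $k=2$,*
$$G_2(z)=\max_{\lambda_-/\Gamma\le t\le\Gamma\lambda_+}\left(\frac{\sqrt t+\sqrt{D_z(t)\,(D_z(t)+t-1)}}{1-D_z(t)}\right)^{2}.\tag{3}$$
*The supremum is unchanged if the whole law of $(S,A,R)$ is prescribed.*

*Proof sketch (full proof in Appendix A).* With three values, one can be confined to states with high propensity and another to states with low propensity. Each gains a factor $\Gamma$, and the third absorbs the remaining mass. With two values, $D_z$ is a support function of the feasible pairs of action-conditional confounder probabilities. Comparing it with $\psi_g(1,\cdot)$ gives a quadratic inequality in $\sqrt g$. □

A large level may come from rare confounder values that barely affect $V$. The next theorem measures the damage on the value scale. For an input $g$, define
$$m_{\mathcal R}(z)=\sup_{c>0,\ I\subseteq\mathcal S}\min\Big\{\mathbb E_z[\mathbf 1_I\,\psi_\Gamma(\beta,gc\alpha)],\ \mathbb E_z[\mathbf 1_{I^c}\,\psi_\Gamma(c\alpha,\beta)]\Big\},\tag{4}$$
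where $I$ is a measurable set of states, and
$$m_2(z)=\max_{1/g\le t\le g}\{D_z(t)-\psi_g(1,t)\},\qquad m_{\mathcal M}(z)=\max\{D_z(g),\ D_z(1/g)-1+1/g\}.$$

**Theorem 2** (Exact coverage gap). *Let $g\ge\Gamma$ and $k\ge2$, and let $\mathcal P$ be $\mathcal P_k$ or $\mathcal P_k^{\rm os}$. Then*
$$\mathrm{Gap}_g(\mathcal P)=\mathbb E\big[(1-\bar e(Z))\,m(Z)\big],$$
*where*

1. *$m=m_{\mathcal M}$ for the marginal model;*
2. *$m=m_2$ for the pairwise model with $\mathcal P=\mathcal P_2^{\rm os}$;*
3. *$m=m_{\mathcal R}$ for the pairwise model in every other case.*

*Proof sketch (full proof in Appendix B).* In case 3, clip the true weights to an interval $[c,gc]$, choosing $c$ so that equal masses are clipped above and below. The clipped weights define an admissible latent problem. Since $g\ge\Gamma$, no state is clipped at both ends, which produces the partition in (4). Conversely, each partition yields a three-valued confounder and a reward that realize the clipped mass as a miss. □

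**Remark 1** (Role of outcome sufficiency). Except for a binary confounder with pairwise bounds, outcome sufficiency does not reduce the gap at all.

## 4 Which Representations Are Safe?

**Corollary 3** (Necessary and sufficient conditions). *For $g\ge\Gamma$, the sharp latent interval covers $V$ for every DGP in the class if and only if the following condition holds in almost every cell.*

| Case of Theorem 2 | Condition | Condition at $g=\Gamma>1$ |
|---|---|---|
| 1. Marginal | $g\ge\Gamma\Lambda_e(z)$ | the cell is homogeneous |
| 2. Pairwise, $\mathcal P_2^{\rm os}$ | $g\ge G_2(z)$ | the cell is homogeneous |
| 3. Pairwise, otherwise | $g\ge G_3(z)$ | the cell is not merged |

Wang et al. [2026, Proposition 6 and Corollary 5] proved that homogeneity suffices in the second row. Corollary 3 shows that it is also necessary. In the third row homogeneity does not suffice, and the failure has a closed form. Put
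$$\kappa(\Gamma,g)=\frac{(\Gamma-\sqrt g)_+^2}{(\Gamma-1)\,(\Gamma^{1/3}+g^{1/3})^3},\qquad \kappa(1,g)=0.$$

**Proposition 4** (One-eighth law). *Let $g\ge\Gamma$. In a homogeneous cell, $m_{\mathcal R}(z)\le\kappa(\Gamma,g)$. Equality holds if some set of states has $P_z$-probability $\Gamma^{1/3}/(\Gamma^{1/3}+g^{1/3})$, and hence in every atomless cell. At the nominal input,*
$$\kappa(\Gamma,\Gamma)=\frac18\cdot\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}.$$

Both results are proved in Appendix C.

### 4.1 The Optimal Continuity Bound

Another route to safety is the unobservable condition $U\perp\!\!\!\perp S\mid Z$. Suppose it holds approximately:
$$\|P(S\in\cdot\mid z,u)-P(S\in\cdot\mid z)\|_1\le\Delta\quad\text{for supported }(z,u).\tag{5}$$
For $\pi_b\in[\eta,1-\eta]$, Theorem 3 of Wang et al. [2026] gives
$$\Gamma_{\mathcal Z}\le\Gamma+\frac{(1+\Gamma)(1-\eta)\Delta}{\eta^3-(1-\eta)\Delta}\qquad\text{when }\Delta<\frac{\eta^3}{1-\eta}.\tag{6}$$
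We find the best bound for all $\Delta$. Let $K=(1-\eta)/\eta$. Positivity forces $\Gamma_{\mathcal S}\le K^2$, so we may take $\Gamma\le K^2$.

**Theorem 5** (Sharp approximate preservation). *Let $0<\eta<1/2$, $1\le\Gamma\le K^2$, $\Delta\ge0$ and $\delta=\min\{\Delta,1\}$. Define*
$$F(o)=\frac{(1-\delta\eta)\,o+\delta(1-\eta)}{\delta\eta\,o+1-\delta(1-\eta)}.$$
*Over all DGPs and encoders with $\Gamma_{\mathcal S}\le\Gamma$, $\pi_b\in[\eta,1-\eta]$ and (5),*
$$\max\Gamma_{\mathcal Z}=\max\big\{F(\sqrt\Gamma)^2,\ K\,F(\Gamma/K)\big\}.$$
*Three states and a binary confounder attain the maximum.*

The proof is in Appendix D.

### 4.2 Multi-Step Amplification

Consider a finite Markov decision process in which $U$ is drawn once and the transition kernel does not depend on $U$. Let $\Gamma_{\mathcal Z}^{(t)}$ be the largest pairwise odds ratio of $P(A_t=1\mid z_{0:t},a_{0:t-1},u)$ over commonly supported histories. Let $L_H$ be the largest ratio, between two confounder values, of the action likelihood $\prod_{t<H}P(a_t\mid z_{0:t},a_{0:t-1},u)$.

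Without compression, $L_H\le\Gamma^H$. Corollary 8 of Wang et al. [2026] multiplies this bound by unobservable history-dependent factors. We find the exact worst case for an encoder that is safe at the first step.

**Theorem 6** (Quadratic exponent). *If the raw level is at most $\Gamma$ at every step and $U\perp\!\!\!\perp S_0\mid Z_0$, then*
$$\Gamma_{\mathcal Z}^{(t)}\le\Gamma^{2t+1},\qquad L_H\le\Gamma^{H^2}.$$
*Both bounds are approached by three-state processes with binary $U$ in which the entire state trajectory is independent of $U$.*

Thus imposing $U\perp\!\!\!\perp S_t\mid Z_t$ at every step does not improve the exponent. The proof is in Appendix E.

## 5 An Observable Coverage Certificate

The thresholds of Corollary 3 depend on extreme propensities. If the interval may be widened, an average suffices.

**Corollary 7** (Certified widening). *Let $g\ge\Gamma$ and*
$$\omega=\mathbb E\left[\frac{|e(S)-\bar e(Z)|}{2\,\bar e(Z)}\right].$$
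*For every $k$ and every DGP in $\mathcal P_k$, the value lies within $\omega$ of the sharp marginal interval. It lies within $\omega+\kappa(\Gamma,g)\,\mathbb E[1-\bar e(Z)]$ of the sharp pairwise interval.*

*Proof.* By (2), $\psi_\Gamma(x,y)\le\psi_\Gamma(x',y')+(x-x')_+ +(y'-y)_+$. Let
$$d=\mathbb E_z(\beta-\alpha)_+=\mathbb E_z(\alpha-\beta)_+=\frac{\mathbb E_z|e-\bar e|}{2\bar e(1-\bar e)}.$$
Replacing $\beta$ by $\alpha$ lowers each term of $m_{\mathcal M}$ and $m_{\mathcal R}$ by at most $d$. Since $\psi_\Gamma$ is positively homogeneous, the resulting expressions are those of a homogeneous cell with state law $\alpha\,dP_z$. Hence $m_{\mathcal M}\le d$ by (2), and $m_{\mathcal R}\le\kappa+d$ by Proposition 4. Apply Theorem 2. □

This gives a population guarantee for the propensity penalty of Wang et al. [2026]. With finitely many equally likely codes and the true propensity, the small-bandwidth limit of that penalty is $\mathcal L=2\,\mathbb E[\mathrm{Var}(e(S)\mid Z)]$, by their Proposition 9. Cauchy–Schwarz then gives $\omega\le\sqrt{\mathcal L/8}\,/\min_z\bar e(z)$.

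## 6 Worked Examples

**The original counterexample.** The merged cell in Theorem 1 of Wang et al. [2026] has two equally likely states, propensities $71/90$ and $19/90$, and $\Gamma=12/7$. Their DGP has latent level $8.49$, and their binary upper bound $\Gamma\Gamma_e$ is $23.94$. The exact worst cases are $G_2=(71/19)^2\approx13.96$ (Appendix A) and $G_3\approx41.04$.

**Noncoverage with constant propensity.** Merge two equally likely states with the following laws.

| $s$ | $u$ | $P(u\mid s)$ | $\pi_b(1\mid s,u)$ | Reward under action 1 |
|---|---|---|---|---|
| $s_1$ | $+$ | $7/32$ | $1/7$ | $1$ |
| $s_1$ | $0$ | $25/32$ | $3/5$ | $1/2$ |
| $s_2$ | $0$ | $21/32$ | $1/3$ | $1/2$ |
| $s_2$ | $-$ | $11/32$ | $9/11$ | $0$ |

Action 0 earns zero. Here $e\equiv1/2$, $\Gamma_{\mathcal S}=9$, and outcome sufficiency holds. The value is $15/32$, while the sharp pairwise upper bound at $g=9$ is $14/32$. The miss equals $(1-\bar e)\kappa(9,9)=1/32$.

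**Continuity.** Take $\Gamma=2$ and $\eta=0.1$. At $\Delta=0.001$, bound (6) is $29$ and Theorem 5 gives $2.01$. At $\Delta=0.1$, bound (6) does not apply and Theorem 5 gives $3.06$.

## 7 Related Work

**Compression under hidden confounding.** Wang et al. [2026] introduced the problem and identified the state-selection mechanism. They proved $\Gamma_{\mathcal Z}(z)\le\Gamma\Gamma_e(z)$ for binary $U$. For homogeneous cells and general $U$, they proved $\Gamma_{\mathcal Z}(z)\le\Gamma^2$ and gave an example reaching $48.1$ at $\Gamma=10$. Our upper bound for $k\ge3$ extends that argument, and Theorem 1 shows that the supremum there is $100$. They established value noncoverage through individual examples. We reuse their Jensen argument for mixtures in Appendices D and E.

**Sensitivity models.** The pairwise and marginal models are due to Rosenbaum [2002] and Tan [2006], and Zhao et al. [2019] compare them. For a fixed conditioning variable, Yadlowsky et al. [2022] derive expectile bounds for the first and Dorn and Guo [2023] derive sharp quantile-based bounds for the second. The middle reward in our three-valued construction is chosen to be such an expectile. Heng et al. [2023] use observed imbalance to tighten Rosenbaum's analysis after inexact matching.

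**Representation-induced bias.** Without hidden confounding, retaining the propensity score preserves identification [Rosenbaum and Rubin, 1983]. Melnychuk et al. [2024] and Clivio et al. [2024] bound the bias of representations that lose propensity information. The term $\omega$ is an $L^1$ analogue of the balancing score error of Clivio et al.

**Bounded-range privacy.** The pairwise constraint coincides with the bounded-range condition of Durfee and Rogers [2019]. Dong et al. [2019] show that two-point mechanisms are extremal for it and that the class is not convex. The function $\psi_\Gamma(1,\cdot)$ is the one-mechanism case of their privacy formula, so the one-state problem (2) is known. Clipping likelihood ratios is also a standard privacy technique [Dwork et al., 2010]. Our contribution is the exact solution after states are merged and its translation into coverage.

## 8 Conclusion

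For a given encoder, the logged propensities determine the worst latent sensitivity level, the worst miss of the sharp interval, and the smallest safe input. At the nominal input, marginal bounds are safe exactly when the encoder retains the propensity score. Against general confounders, pairwise bounds need input at least $\Gamma^2$ whenever states are merged.

**Limitations and future work.** The results are population statements for binary actions and do not account for estimating $e$. The gap formulas concern deterministic targets and the worst reward kernel, so a particular logged reward law may allow a smaller gap. Theorem 6 concerns action likelihoods, and its extremal histories are rare. The exact multi-step gap on the value scale is not determined here.

## A Full Proof of Theorem 1

**Lemma 8** (The function $\psi$). *Formula (2) holds, with a measurable maximizer $p^*(x,y)$. Moreover:*

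1. *$(x-y)_+\le\psi_\Gamma(x,y)<x$.*
2. *$\psi_\Gamma(x,y)>0$ if and only if $y<\Gamma x$, and $\psi_\Gamma(x,y)>x-y$ if and only if $y>x/\Gamma$.*
3. *For $X\in[0,1]$, $h_g(X)\le\psi_g(1,t)+tX$ for all $t>0$, with equality for some $t\in[1/g,g]$.*

*Proof.* The objective in (2) is concave and strictly below $x$. Its endpoint values are $0$ and $x-y$, and its endpoint derivatives are $\Gamma x-y$ and $x/\Gamma-y$. This gives parts 1 and 2 and the outer cases of (2). In the middle case, the stationary point satisfies $1+(\Gamma-1)p=\sqrt{\Gamma x/y}$, and substitution gives the stated value. The inequality in part 3 is the definition of $\psi_g$. Equality holds at $t=h_g'(X)\in[1/g,g]$ by concavity. □

Given the law of $(S,A)$, the law of $(S,A,U)$ is specified by $q_a(u\mid s)=P(U=u\mid S=s,A=a)$. Positivity says that $q_0$ and $q_1$ have the same support. Bayes' rule gives
$$\rho_s(u):=\frac{q_0(u\mid s)}{q_1(u\mid s)}=\frac{\mathrm{odds}(e(s))}{\mathrm{odds}(\pi_b(1\mid s,u))}.$$
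Hence $\Gamma_{\mathcal S}\le\Gamma$ if and only if $\rho_s(u)\le\Gamma\rho_s(u')$ for supported $u,u'$.

**Lemma 9** (Hidden events). *If $\Gamma_{\mathcal S}\le\Gamma$, then $q_a(C\mid s)\le h_\Gamma(q_{1-a}(C\mid s))$ for each set $C$ of confounder values and each $a$. Consequently,*
$$\sum_u\big(x\,q_a(u\mid s)-y\,q_{1-a}(u\mid s)\big)_+\le\psi_\Gamma(x,y).\tag{7}$$

*Proof.* If $q_1(C\mid s)\in\{0,1\}$, both probabilities agree. Otherwise $q_0(C\mid s)/q_1(C\mid s)$ and $q_0(C^c\mid s)/q_1(C^c\mid s)$ are averages of $\rho_s$. Their ratio therefore lies in $[1/\Gamma,\Gamma]$, which is the first claim. For (7), take $C$ to be the set of $u$ with a positive summand. □

**Extremal DGPs.** An *up-split* of a state at $p\in[0,1]$ sets $q_1(+\mid s)=p$ and $q_0(+\mid s)=h_\Gamma(p)$. A *down-split* sets $q_0(-\mid s)=p$ and $q_1(-\mid s)=h_\Gamma(p)$. In both, the remaining mass goes to $U=0$. Every measurable assignment of splits satisfies positivity and $\Gamma_{\mathcal S}\le\Gamma$. Let $\mathsf B_t$ be the binary DGP that up-splits each state at $p^*(\beta,t\alpha)$.

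**Measurability.** Fix a countable algebra generating the Borel sets of states. Under each $P_z$, its members approximate every event in probability. The integrands used here and in Appendix B are bounded for fixed parameters and continuous in those parameters. Each cellwise supremum may therefore be restricted to a fixed countable family of constructions. It is then measurable in $z$, and choosing in each cell the first construction within $\varepsilon$ of it defines a measurable DGP. So it suffices to work in one cell.

*Proof of Theorem 1.* Write $Q_a(u)=P(U=u\mid z,A=a)$, so that
$$Q_1(u)=\mathbb E_z[\alpha\,q_1(u\mid S)],\qquad Q_0(u)=\mathbb E_z[\beta\,q_0(u\mid S)].$$
By Bayes' rule, $\Gamma_{\mathcal Z}(z)$ is the ratio of the largest to the smallest value of $Q_0(u)/Q_1(u)$.

**Three or more values.** In a cell that is not merged, the latent level equals the raw level, and any split at $p\in(0,1)$ attains $\Gamma$.

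Now take a merged cell. Lemma 9 and $h_\Gamma(p)\le\Gamma p$ give $\rho_s\in[1/\Gamma,\Gamma]$. Hence $Q_0(u)/Q_1(u)\in[\lambda_-/\Gamma,\Gamma\lambda_+]$, and $\Gamma_{\mathcal Z}(z)\le\Gamma^2\Gamma_e(z)$.

For small $\varepsilon>0$, choose disjoint sets $I_+,I_-$ of positive probability with $\lambda\ge\lambda_+-\varepsilon$ on $I_+$ and $\lambda\le\lambda_-+\varepsilon$ on $I_-$. If $\lambda$ is constant, such sets exist because the cell is merged. Up-split $I_+$ and down-split $I_-$, both at $p=\varepsilon$, and set $U=0$ elsewhere. Then
$$\Gamma_{\mathcal Z}(z)\ge\frac{Q_0(+)/Q_1(+)}{Q_0(-)/Q_1(-)}\ge\Big(\frac{h_\Gamma(\varepsilon)}{\varepsilon}\Big)^2\,\frac{\lambda_+-\varepsilon}{\lambda_-+\varepsilon}\longrightarrow\Gamma^2\Gamma_e(z).$$

**Two values.** Call either value $+$, and put $X=Q_1(+)$ and $Y=Q_0(+)$. By (7),
$$Y-tX\le D_z(t)\quad\text{for all }t>0,\qquad\text{with equality under }\mathsf B_t.\tag{8}$$
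We claim that, for $g\ge1$,
$$D_z(t)\le\psi_g(1,t)\ \text{ for all }t>0\quad\Longleftrightarrow\quad g\ge G_2(z).\tag{9}$$

Let $T=(\lambda_-/\Gamma,\Gamma\lambda_+)$. For $t\notin T$, (2) gives $D_z(t)=(1-t)_+\le\psi_g(1,t)$, so such $t$ impose no constraint. If $T$ is empty, (3) equals $1$ and (9) holds.

Fix $t\in T$ and write $D=D_z(t)$. Lemma 8 gives $(1-t)_+<D<1$. Put $x=\sqrt g$ and $x_0=\sqrt{\max\{t,1/t\}}$. If $x\le x_0$, then $\psi_g(1,t)=(1-t)_+<D$. If $x>x_0$, the inequality $D\le\psi_g(1,t)$ reads
$$\Phi(x):=(x-\sqrt t)^2-D(x^2-1)\ge0.$$
This quadratic is convex, and $\Phi(x_0)=((1-t)_+-D)(x_0^2-1)$. For $t\ne1$, $x_0$ therefore lies strictly between its roots. For $t=1$, the roots are $x_0=1$ and $(1+D)/(1-D)$. In both cases $D\le\psi_g(1,t)$ holds exactly when $x$ is at least the larger root,
$$\frac{\sqrt t+\sqrt{D(D+t-1)}}{1-D}.$$
This expression is continuous on the closure of $T$, which proves (9).

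If $g\ge G_2(z)$, then (8), (9) and Lemma 8(3) give $Y\le h_g(X)$ under both labelings of $U$. Thus $\Gamma_{\mathcal Z}(z)\le g$. If $1\le g<G_2(z)$, then $D_z(t)>\psi_g(1,t)$ for some $t$, which may be taken rational by continuity. Under $\mathsf B_t$,
$$Y>\psi_g(1,t)+tX\ge h_g(X),$$
so $\Gamma_{\mathcal Z}(z)>g$. The supremum is therefore $G_2(z)$.

Finally, drawing $R$ from a prescribed $P(R\mid S,A)$ independently of $U$ changes none of these levels. □

**Calculation for Section 6.** Put $a=71/90$ and $b=19/90$. Since $(a/b)^2>\Gamma^2$, the DGPs $\mathsf B_t$ trace the arc $(X,Y)=(bp,\,a\,h_\Gamma(p))$ and its image under $(X,Y)\mapsto(1-Y,1-X)$. This map preserves $\mathrm{odds}(Y)/\mathrm{odds}(X)$. On the first arc that ratio is linear-fractional in $1/p$, hence monotone. Its endpoint limits are $\Gamma a/b$ and $(a/b)^2$, so $G_2=(71/19)^2$.

## B Full Proof of Theorem 2

In any latent problem, the weight (1) is the density of the law of $W$ given $(Z,A=0)$ with respect to its law given $(Z,A=1)$. Hence $\mathbb E[v\mid Z,A=1]=1$, and the value of the problem is
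$$\mathbb E\Big[\bar e(Z)\,\mathbb E[R\mid Z,A=1]+(1-\bar e(Z))\,\mathbb E[vR\mid Z,A=1]\Big].\tag{10}$$
The true DGP is itself a latent problem with $W=(S,U)$ and value $V$. Under outcome sufficiency the same holds with $W=U$. Write $w$ for its weight and $Q_1$ for the law of $W$ given $(z,A=1)$.

**Lemma 10** (Changing weights). *If a measurable $v(z,W)>0$ has $\mathbb E_{Q_1}v=1$ and satisfies the analyst's constraint, then*
$$\operatorname{dist}(V,[V^-,V^+])\le\mathbb E\big[(1-\bar e(Z))\,\mathbb E_{Q_1}(w-v)_+\big].$$

*Proof.* Keep the law of $(Z,A)$ and the law of $(W,R)$ given $(Z,A=1)$. Given $(Z,A=0)$, draw $W$ from $v\,dQ_1$ and, independently, $R$ from its logged law. This problem reproduces the law of $(Z,A,R)$ and has weight $v$, so its value lies in $[V^-,V^+]$. Since $R\in[0,1]$ and $\mathbb E_{Q_1}(w-v)=0$,
$$\big|\mathbb E[(w-v)R\mid z,A=1]\big|\le\mathbb E_{Q_1}(w-v)_+ .$$
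Apply (10). □

### B.1 Upper Bounds

For cases 1 and 3, take $W=(S,U)$, so that $w(s,u)=\lambda(s)\rho_s(u)$. Define
$$E_+(t)=\mathbb E_{Q_1}(w-t)_+=\mathbb E_z\sum_u(\beta q_0-t\alpha q_1)_+,$$
$$E_-(t)=\mathbb E_{Q_1}(t-w)_+=\mathbb E_z\sum_u(t\alpha q_1-\beta q_0)_+.$$
Since $w$ has mean one, $E_-(t)=E_+(t)-1+t$. By (7), $E_+(t)\le D_z(t)$.

**Case 1.** Clip $w$ to $[1/g,g]$. The result $v_0$ has mean $1-E_+(g)+E_-(1/g)$. If this mean is at most one, mix $v_0$ with the constant $g$ to obtain $v\ge v_0$ of mean one. Then $\mathbb E_{Q_1}(w-v)_+\le E_+(g)$. Otherwise mix with $1/g$ to obtain $v\le v_0$ of mean one. Then $\mathbb E_{Q_1}(w-v)_+=\mathbb E_{Q_1}(v-w)_+\le E_-(1/g)$. Both bounds are at most $m_{\mathcal M}(z)$.

**Case 2.** Take $W=U$ and label the values so that $Y\ge X$. If $X\in\{0,1\}$, take $v=w=1$. Otherwise put $Y'=\min\{Y,h_g(X)\}$, and let $v=Y'/X$ at $+$ and $v=(1-Y')/(1-X)$ at the other value. These weights have mean one and ratio in $[1,g]$. By Lemma 8(3) and (8),
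$$\mathbb E_{Q_1}(w-v)_+=(Y-h_g(X))_+\le m_2(z).$$
Here $m_2\ge0$, as the choice $t=g$ shows.

**Case 3.** The function $c\mapsto E_+(gc)-E_-(c)$ is continuous and nonincreasing. Since $E_+(1)=E_-(1)$, it is nonnegative at $c=1/g$ and nonpositive at $c=1$. Let $c$ be its smallest zero in $[1/g,1]$, which is measurable in $z$. Clip $w$ to $[c,gc]$. The result $v$ has mean one, and
$$\mathbb E_{Q_1}(w-v)_+=E_+(gc)=E_-(c).$$

Let $I$ contain the states with $w(s,u)>gc$ for some supported $u$. States outside $I$ contribute nothing to $E_+(gc)$. For $s\in I$, every supported $u'$ has $w(s,u')>gc/\Gamma\ge c$, so $s$ contributes nothing to $E_-(c)$. By (7),
$$E_+(gc)\le\mathbb E_z[\mathbf 1_I\psi_\Gamma(\beta,gc\alpha)],\qquad E_-(c)\le\mathbb E_z[\mathbf 1_{I^c}\psi_\Gamma(c\alpha,\beta)].$$
Their common value is thus at most $m_{\mathcal R}(z)$.

Lemma 10 now gives all three upper bounds.

### B.2 Lower Bounds

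Set the reward of action 0 to zero. In each cell we construct a DGP for which $\mathbb E[wR\mid z,A=1]$ exceeds $\mathbb E[vR\mid z,A=1]$ in every admissible latent problem, by at least $m(z)-\varepsilon$. By (10) and the measurable choice in Appendix A, this gives $V-V^+\ge\mathbb E[(1-\bar e)m]-\varepsilon$.

**Cases 1 and 2.** Use $\mathsf B_t$ with reward $\mathbf 1\{U=+\}$ under action 1. This DGP belongs to $\mathcal P_2^{\rm os}$. It has $P(R=1\mid z,A=1)=X$ and
$$\mathbb E[wR\mid z,A=1]=Y=D_z(t)+tX.$$
Write $Y'=\mathbb E[vR\mid z,A=1]$, so that $1-Y'=\mathbb E[v(1-R)\mid z,A=1]$.

In the marginal model, $Y'\le gX$ and $1-Y'\ge(1-X)/g$. Taking $t=g$ gives $Y-Y'\ge D_z(g)$. Taking $t=1/g$ gives $Y-Y'\ge D_z(1/g)-1+1/g$. Use the better choice.

In the pairwise model, $v\in[c',gc']$ gives $Y'\le gc'X$ and $1-Y'\ge c'(1-X)$. Hence $Y'\le h_g(X)\le\psi_g(1,t)+tX$, and $Y-Y'\ge D_z(t)-\psi_g(1,t)$. Maximize over $t$.

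**Case 3.** Fix $c$ and $I$, and let $\mu$ be the minimum in (4). If $\mu=0$, use a constant reward. Otherwise up-split each $s\in I$ at $p^*(\beta,gc\alpha)$ and down-split each $s\notin I$ at $p^*(c\alpha,\beta)$. With $x=Q_1(+)$ and $y=Q_1(-)$, this gives
$$Q_0(+)\ge gcx+\mu,\qquad Q_0(-)\le cy-\mu.$$
These inequalities and positivity imply $x,y>0$. Give action 1 the rewards $1,\theta,0$ at $U=+,0,-$, where
$$\theta=\frac{gx}{gx+y},\qquad\text{so that}\qquad gx(1-\theta)=y\theta.$$
Every latent problem with $v\in[c',gc']$ satisfies
$$\mathbb E[vR\mid z,A=1]-\theta=\mathbb E[v(R-\theta)\mid z,A=1]\le gc'x(1-\theta)-c'y\theta=0.$$
The true DGP satisfies
$$\mathbb E[wR\mid z,A=1]-\theta=Q_0(+)(1-\theta)-Q_0(-)\theta\ge(gcx+\mu)(1-\theta)-(cy-\mu)\theta=\mu.$$
This DGP belongs to $\mathcal P_3^{\rm os}$, and $\mu$ can be taken arbitrarily close to $m_{\mathcal R}(z)$. That settles $k\ge3$.

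For $\mathcal P_2$, replace $U$ by $U'=\mathbf 1\{U\ne0\}$. Each state uses at most one nonzero value, so $U$ is a function of $(S,U')$. The recoded DGP has a binary confounder and the same raw level, logged law and value. □

## C Proofs of Corollary 3 and Proposition 4

*Proof of Corollary 3.* By Theorem 2, coverage holds for the whole class if and only if $m(Z)=0$ almost surely.

**Case 1.** By Lemma 8(2), $D_z(g)=0$ if and only if $g\ge\Gamma\lambda_+$. Likewise $D_z(1/g)=1-1/g$ if and only if $g\ge\Gamma/\lambda_-$.

**Case 2.** If $g\ge G_2(z)$, then $m_2(z)=0$ by (9). Otherwise Appendix A supplies a DGP with $Y>h_g(X)$. By Lemma 8(3) and (8), $m_2(z)\ge Y-h_g(X)>0$.

**Case 3.** By Lemma 8(2), the minimum in (4) is positive exactly when both $I\cap\{\lambda>gc/\Gamma\}$ and $I^c\cap\{\lambda<\Gamma c\}$ have positive probability. This requires a merged cell and $\lambda_-/\Gamma<c<\Gamma\lambda_+/g$, hence $g<\Gamma^2\Gamma_e(z)$. Conversely, for such a cell and such a $c$, take $I=I_+$ from Appendix A with $\varepsilon$ small.

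It remains to check the last column in case 2. Evaluating (3) at its endpoints gives $G_2\ge\Gamma\Lambda_e$. In a homogeneous cell $D_z=\psi_\Gamma(1,\cdot)$, so (9) gives $G_2\le\Gamma$. Thus $G_2=\Gamma$ exactly in homogeneous cells. □

*Proof of Proposition 4.* Here $\alpha=\beta=1$. With $f=P_z(I)$, the minimum in (4) is
$$\min\{f\,\psi_\Gamma(1,gc),\ (1-f)\,\psi_\Gamma(c,1)\}.$$
It is positive only if $0<f<1$ and $1/\Gamma<c<\Gamma/g$. This settles $g\ge\Gamma^2$. For $\Gamma\le g<\Gamma^2$ and such $c$, both terms fall in the middle case of (2). Put
$$x=\sqrt\Gamma-\sqrt{gc},\qquad y=\sqrt{\Gamma c}-1,\qquad M=\min\{fx^2,(1-f)y^2\}.$$
The minimum equals $M/(\Gamma-1)$, and
$$\Gamma-\sqrt g=\sqrt\Gamma\,x+\sqrt g\,y\ \ge\ \sqrt M\left(\sqrt{\frac\Gamma f}+\sqrt{\frac g{1-f}}\right)\ \ge\ \sqrt M\,(\Gamma^{1/3}+g^{1/3})^{3/2}.$$
The last step minimizes a convex function of $f$, whose minimizer is $\Gamma^{1/3}/(\Gamma^{1/3}+g^{1/3})$. This proves the bound. The first inequality is an equality when $fx^2=(1-f)y^2$. Such a $c$ exists because $y$ vanishes at $c=1/\Gamma$ and $x$ vanishes at $c=\Gamma/g$. □

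## D Proof of Theorem 5

**Upper bound.** Fix supported $(z,u)$ and $(z,u')$. By (5), their state laws are within total variation distance $\delta$. They can therefore be written as $(1-\delta)\mu+\delta\nu$ and $(1-\delta)\mu+\delta\nu'$ for probability measures $\mu,\nu,\nu'$.

If $\delta<1$, both confounder values are supported at $\mu$-almost every state. Let $x$ and $y$ be the $\mu$-averages of $\pi_b(1\mid s,u)$ and $\pi_b(1\mid s,u')$. Both lie in $[\eta,1-\eta]$, and Jensen's inequality gives $x\le h_\Gamma(y)$. If $\delta=1$, set $x=y=1/2$. In either case,
$$P(A=1\mid z,u)\le(1-\delta)x+\delta(1-\eta),\qquad P(A=0\mid z,u')\le(1-\delta)(1-y)+\delta(1-\eta).$$
The odds of the right sides are $F(o)$ and $F(o')$, where $o=\mathrm{odds}(x)$ and $o'=\mathrm{odds}(1-y)$. So the latent odds ratio is at most $F(o)F(o')$, with $o,o'\in[1/K,K]$ and $oo'\le\Gamma$.

Since $F$ is nondecreasing and $\Gamma\le K^2$, we may increase $o,o'$ within this range until $oo'=\Gamma$. Then $\sigma=o+o'$ lies in $[2\sqrt\Gamma,\,K+\Gamma/K]$. Writing $F(o)=(a_1o+a_0)/(b_1o+b_0)$,
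$$F(o)F(o')=\frac{a_1^2\Gamma+a_0^2+a_0a_1\sigma}{b_1^2\Gamma+b_0^2+b_0b_1\sigma}.$$
This is monotone in $\sigma$, so its maximum is at $(o,o')=(\sqrt\Gamma,\sqrt\Gamma)$ or $(K,\Gamma/K)$. Since $F(K)=K$, the bound follows.

**Attainment.** Merge three states $s_0,s_+,s_-$, and let $U$ be uniform on $\{0,1\}$. Given either value of $U$, the state is $s_0$ with probability $1-\delta$. Otherwise it is $s_+$ if $U=1$ and $s_-$ if $U=0$. The left side of (5) equals $\delta$.

Set the probability of action 1 to $1-\eta$ at $s_+$ and to $\eta$ at $s_-$. At $s_0$, set its odds to $o$ under $U=1$ and to $1/o'$ under $U=0$, for the maximizing pair $(o,o')$. All constraints hold, and the latent odds ratio equals $F(o)F(o')$. □

## E Proof of Theorem 6

**Upper bound.** Fix a latent history $(z_{0:t},a_{0:t-1})$ supported under $u$ and $u'$. Since $U\perp\!\!\!\perp S_0\mid Z_0$, the conditional probability under $u$ of a raw path with these codes is proportional to
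$$\xi_u(s_{0:t})=P(s_0\mid z_0)\prod_{j<t}\pi_b(a_j\mid s_j,u)\,P(s_{j+1}\mid s_j,a_j).$$
By positivity and induction on $j$, the same paths have positive weight under $u$ and $u'$. If two probabilities have odds ratio in $[1/\Gamma,\Gamma]$, their ratio lies in that interval too. Thus $\xi_u/\xi_{u'}\in[\Gamma^{-t},\Gamma^t]$.

Put $N_a(u,u')=\sum_{s_{0:t}}\xi_u(s_{0:t})\,\pi_b(a\mid s_t,u')$. The latent odds under $u$ are $N_1(u,u)/N_0(u,u)$. Jensen's inequality for $h_\Gamma$, followed by the bound on the weights, gives
$$\frac{N_1(u,u)}{N_0(u,u)}\le\Gamma\,\frac{N_1(u,u')}{N_0(u,u')}\le\Gamma^{2t+1}\,\frac{N_1(u',u')}{N_0(u',u')}.$$
The same factor bounds the ratio of either action's probability. Multiplying over $t<H$ gives $L_H\le\Gamma^{H^2}$.

**Sharpness.** Take states $s_+,s_-,s_*$, and merge the first two into a code $z$. Let $U$ be uniform on $\{0,1\}$. Independently of $U$, start at $s_+$ with probability $\varepsilon/(1+\varepsilon)$ and at $s_-$ otherwise. The states $s_-$ and $s_*$ are absorbing. From $s_+$, remain with probability $\varepsilon^2$ and move to $s_*$ otherwise, regardless of the action. The state trajectory is then independent of $U$.

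Let the odds of action 1 be $\varepsilon\Gamma^u$ at $s_+$, $\varepsilon^3\Gamma^{1-u}$ at $s_-$, and $1$ at $s_*$. The raw level is $\Gamma$. Consider the history in which every code is $z$ and every action is $1$. As $\varepsilon\to0$, its two raw paths have step-$t$ weights
$$\xi_u(s_+,\dots,s_+)\sim\varepsilon^{3t+1}\Gamma^{ut},\qquad \xi_u(s_-,\dots,s_-)\sim\varepsilon^{3t}\Gamma^{(1-u)t}.$$
The second path dominates before action $t$. After action 1 is taken, the weights have orders $\varepsilon^{3t+2}$ and $\varepsilon^{3t+3}$, so the first dominates. Therefore
$$P(A_t=1\mid z_{0:t},a_{0:t-1},u)\sim\varepsilon^2\,\Gamma^{u(t+1)-(1-u)t}.$$
Between $u=1$ and $u=0$, both the probability ratio and the odds ratio tend to $\Gamma^{2t+1}$. The product of the probability ratios over $t<H$ tends to $\Gamma^{H^2}$. □
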